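# Sharp Limits on the Gain from Warping in the Prediction of κ-Lognormal Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skewed data are often predicted after warping them to a Gaussian scale. Hristopulos, Baxevani and Kaniadakis proposed such a predictor for the κ-lognormal process $X=\exp_\kappa(\mu+\sigma Z)$, where $Z$ is stationary and Gaussian. We ask how much this predictor, or any improvement of it, can gain in mean square over linear kriging, for $\kappa>0$, noise-free data and a known model. If the spectral density of $Z$ on $\mathbb R^d$ is proportional to $e^{-b|\omega|^\beta}$, the gain under infill sampling tends to one when $\beta<2/3$, or when $\beta=2/3$ and $\kappa\sigma\le 6/\sqrt{(3d+2)(3d+4)}$. In all other cases it tends to infinity. In one dimension, for a bounded spectral density with finite second moment $\lambda$, every linear forecast from the entire past has error at least $\exp[-(4+o(1))/(\lambda\kappa^2\sigma^2T^2)]$ as the horizon $T\to0$. The constant 4 is sharp for all exponentially decaying spectra, although the warped forecast is then exact. Under mild further conditions, a bound $\exp(-C/T^2)$ also holds for the warped forecast with an inexact $\kappa$. Finally, for exponentially decaying spectra, we characterize the square-integrable transformations of $Z$ that admit exact linear forecasts.

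## I. Introduction

Kriging predicts a stochastic process by a linear combination of its observed values, and it is optimal for Gaussian data. For skewed data, a common alternative is to transform the observations, krige on the new scale, and transform back [2]. Hristopulos, Baxevani and Kaniadakis [1] developed this method for the κ-lognormal process, a deformation of the lognormal process with a lighter upper tail. They applied it to forecasting and spatial interpolation.

Linear and nonlinear predictors have long been compared by means of Hermite expansions [3], [4]. For polynomials of the Ornstein–Uhlenbeck process, Donelson and Maltz [3] found that the relative difference disappears at short lead times. The closest work is that of Bevilacqua and Araya [5]. They show that kriging is asymptotically optimal among all predictors for sufficiently regular transformations of Gaussian fields with kernels such as the Matérn. They also show that a transformation with a kink can leave a persistent gain. On the spectral side, the broadening caused by a memoryless nonlinearity is studied in [6].

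The κ-exponential has no kink. It is real analytic, strictly increasing and of polynomial growth. Unlike the ordinary exponential, however, it has two complex branch points. We show that these points set the limits of linear prediction, and we obtain four results for noise-free data.

1. For stretched-exponential spectra, the limiting gain from warping jumps from one to infinity at an explicit threshold. The critical case is included.
2. For time series with a bounded spectral density and finite second spectral moment, the linear forecast error has an explicit lower bound. Its exponent is exact whenever the spectrum decays at least at the critical rate.
3. Bounds of the same form apply to the predictor of [1] when it uses a value $\kappa'\le2$ that is not an odd multiple of $\kappa$. Here the forecast must be unbiased on the warped scale, and the spectral density must have a bounded continuous derivative.
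4. For time series with exponentially decaying spectra, a single series decides which transformations can be forecast linearly without error.

Several ingredients are classical. Hille [7] related the decay of Hermite coefficients to complex singularities. Frisch and Morf [8] used singularities at complex times to explain high-frequency spectra. Truncation and the single-large-jump principle come from the theory of heavy-tailed sums [9], [10]. Lemma 2 adapts Stein's spectral comparison principle [11]. Our argument also covers Matérn-type kernels, for which the conclusion is of the kind established in [5] and no novelty is claimed.

Section II collects notation and classical facts. Section III determines the high-frequency spectrum of the process. Section IV contains the prediction results, Section V applies them to specific kernels, and Section VI lists open questions. The longer proofs appear in the appendices.

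## II. Methodological Background

### A. Notation

1. We write $u\lesssim v$ if $u\le Cv$, and $u\asymp v$ if also $v\lesssim u$. Constants may depend on the model, but not on the frequency, the summation index or the sampling set.
2. Fourier transforms are normalized by $u(s)=\int e^{i\omega\cdot s}\hat u(\omega)\,d\omega$. The $n$-fold convolution of $f$ is $f^{*n}$. We set $\varphi_c(\omega)\triangleq\exp(-c|\omega|^{2/3})$.
3. $Z$ is a centered stationary Gaussian process on $\mathbb R^d$ with unit variance and a **bounded** spectral density $f$. Thus $f$ is an even probability density.
4. Whenever $\lambda$, or the constant $\gamma$ below, appears, we assume that $\int\omega\omega^\top f(\omega)\,d\omega=\lambda I$ with $\lambda<\infty$. If the second moments are finite, a linear change of coordinates achieves this.
5. The target is the origin. A *sampling set* $S$ is a set whose closure does not contain the origin. For $d=1$ we use the grid $S_h\triangleq\{-h,-2h,\dots\}$ and the past $P_T\triangleq(-\infty,-T]$.
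6. Sampling sets $S^{(k)}$ form an *infill sequence* if $\operatorname{dist}(s,S^{(k)})\to0$ for every $s$ in a fixed half-ball $\{|s|<r,\ s_1<0\}$. This includes both interpolation and forecasting.

### B. The κ-Lognormal Process and Its Predictors

The κ-exponential and its inverse are
$$\exp_\kappa(y)=\exp\left(\kappa^{-1}\operatorname{arsinh}\kappa y\right),\qquad \ln_\kappa x=\frac{x^\kappa-x^{-\kappa}}{2\kappa}.$$
At $\kappa=0$ they reduce to $\exp$ and $\ln$. Let $X=\exp_\kappa(\mu+\sigma Z)$, with $\mu\in\mathbb R$, $\sigma>0$ and, unless stated otherwise, $\kappa>0$. Define
$$\tau\triangleq\frac1{\kappa\sigma},\qquad \gamma\triangleq3\left(\frac{\tau^2}{2\lambda}\right)^{1/3}.\tag{1}$$

A square-integrable process $G(Z)$ has Hermite coefficients $a_n=\mathbb E[G(Z)\mathrm{He}_n(Z)]/\sqrt{n!}$ and spectral density
$$f_{G(Z)}=\sum_{n\ge1}a_n^2f^{*n}.\tag{2}$$

Now let $G(Z)=X$. Let $\hat Z$ be the conditional mean of $Z(0)$ given the data on $S$, and let $\varepsilon(S)$ be the conditional variance. We compare three mean square errors for $X(0)$:

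- $V_{\rm lin}(S)$, for the best affine predictor (simple kriging);
- $V_{\rm med}(S)$, for the median predictor $G(\hat Z)$ of [1];
- $V_{\rm opt}(S)$, for the best measurable predictor.

The *gain* is $\Gamma(S)\triangleq V_{\rm lin}(S)/V_{\rm opt}(S)\in[1,\infty]$. No method improves on kriging by a larger factor.

Put $A\triangleq\sum na_n^2=\mathbb E[G'(Z)^2]$. The conditional mean of $\mathrm{He}_n(Z(0))$ has variance $n!(1-\varepsilon)^n$. Hence, as in [4], $V_{\rm opt}=\sum a_n^2[1-(1-\varepsilon)^n]$. It follows that
$$a_1^2\varepsilon\le V_{\rm opt}\le V_{\rm med}\lesssim\varepsilon,\qquad V_{\rm opt}\sim V_{\rm med}\sim A\varepsilon\quad(\varepsilon\downarrow0).\tag{3}$$
For the statements about $V_{\rm med}$, write $Z(0)=\hat Z+\sqrt\varepsilon\,\xi$ with $\xi$ an independent standard normal variable. Then use the mean value theorem and the polynomial growth of $G'$.

### C. Review of Linear Prediction

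Let $V(\varphi;S)$ be the best linear prediction error for a process with spectral density $\varphi$. It is increasing and homogeneous of degree one in $\varphi$. In this notation, $V_{\rm lin}=V(f_X;S)$ and $\varepsilon=V(f;S)$. We use four standard facts.

*a) Duality.* For $\varphi>0$, let $\|u\|_\varphi^2\triangleq\int|\hat u|^2/\varphi$. The projection theorem gives
$$V(\varphi;S)=\max\{|u(0)|^2:\ u|_S=0,\ \|u\|_\varphi\le1\}.\tag{4}$$

*b) Kolmogorov–Szegő formula* [12, Ch. XII]. For $d=1$,
$$\ln\frac{V(\varphi;S_h)}{2\pi}=\frac1{2\pi}\int_{-\pi}^{\pi}\ln\Big[\frac1h\sum_{j\in\mathbb Z}\varphi\Big(\frac{\theta+2\pi j}h\Big)\Big]d\theta.$$
For $\varphi=e^{-c|\omega|^\beta}$, the integrand is $-c|\theta/h|^\beta+O(\ln(1/h))$, uniformly in $\theta$. Therefore
$$\ln V(e^{-c|\omega|^\beta};S_h)\sim-\frac{c}{1+\beta}\Big(\frac\pi h\Big)^\beta\qquad(h\to0).\tag{5}$$

*c) Krein's alternative* [12, Ch. XII]. If $\int\ln\varphi(\omega)\,(1+\omega^2)^{-1}d\omega=-\infty$, then $V(\varphi;P_T)=0$ for all $T$. Otherwise $\varphi(\omega)=|\int_0^\infty e^{-i\omega t}p(t)\,dt|^2$, where $p$ has an outer Laplace transform, and
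$$V(\varphi;P_T)=2\pi\int_0^T|p(t)|^2dt>0\qquad(T>0).\tag{6}$$

*d) Local central limit theorem* [13, Thm. 19.1]. For a bounded centered density with covariance $\lambda I$, the function $(\lambda n)^{d/2}f^{*n}(\sqrt{\lambda n}\,x)$ converges uniformly to the standard normal density.

## III. Spectrum of the κ-Lognormal Process

### A. Hermite Coefficients

Call $\kappa'\ge0$ *inexact* if $\kappa'/\kappa$ is not an odd integer, and write $W\triangleq\ln_{\kappa'}X$ for such a value. This includes the logarithm and every $\kappa'\ne\kappa$ below $3\kappa$. For odd multiples of $\kappa$, the process $\ln_{\kappa'}X$ is a polynomial in $Z$.

**Proposition 1 (Decay of the coefficients).** For both $X$ and $W$, and all large $n$,
$$a_n^2+a_{n+1}^2\asymp n^{-2}e^{-2\tau\sqrt n}.\tag{7}$$

*Proof.* See Appendix A. ∎

### B. High-Frequency Behavior

**Definition 1 (Regular densities).** A continuous spectral density $\varphi$ is *regular* if $\varphi(\omega+\eta)/\varphi(\omega)\to1$ as $|\omega|\to\infty$ for each $\eta$, and $\varphi\asymp e^{-\psi}$ with one of the following choices of $\psi$:

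- *algebraic type:* $\psi=p\ln(1+|\omega|^2)$ with $p>d/2$;
- *stretched type:* $\psi=b|\omega|^\beta$ with $b>0$ and $0<\beta<1$.

**Definition 2 (The two regimes).** The density $f$ is *subcritical* if it is regular of algebraic type, or regular of stretched type with $f\gtrsim\varphi_\gamma$. It is *supercritical* if $f\lesssim\varphi_b$ for some $b>\gamma$.

**Lemma 1 (Local lower bound).** There is a constant $C_d$ with the following property. For each $M\ge1$ there is an $\ell_0$ such that
$$f^{*n}(\omega)\ge(\lambda n)^{-d/2}\exp\left\{-k\left[\tfrac12(M+2)^2+C_d\right]\right\}$$
whenever $k\ge1$ is an integer, $n\ge\ell_0k$ and $|\omega|^2\le M^2\lambda nk$.

*Proof.* Rescale so that $\lambda=1$, and put $\ell=n/k$. Divide the $n$ summands into $k$ blocks of length $\lfloor\ell\rfloor$ or $\lceil\ell\rceil$. For $1\le j<k$, restrict the sum of the first $j$ blocks to the ball of radius $\sqrt\ell$ about $j\omega/k$.

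Since $|\omega|/k\le M\sqrt\ell$, each block sum then has length at most $(M+2)\sqrt\ell$. For large $\ell$, the local central limit theorem bounds its density there from below by $\frac12(2\pi\ell)^{-d/2}e^{-(M+2)^2/2}$. Integrate the product of these $k$ bounds over the $k-1$ balls and use $\ell\le n$. ∎

**Theorem 1 (Spectral tail).**

1. For every $c>\gamma$, we have $f_X\gtrsim\varphi_c$.
2. If $f\lesssim\varphi_\gamma$, then $f_X\lesssim\varphi_\gamma$.
3. If $f$ is subcritical, then $f_X\lesssim f$ and $f_X(\omega)/f(\omega)\to A$ as $|\omega|\to\infty$.

Statements 1 and 2 also hold for $f_W$.

*Proof.* Let $|\omega|$ be large and put $n_0=\lfloor(|\omega|^2/2\lambda\tau)^{2/3}\rfloor$. By (7), some $n\in\{n_0,n_0+1\}$ satisfies $\ln a_n^2\ge-2\tau\sqrt n-O(\ln n)$. Apply Lemma 1 with $k=\lceil|\omega|^2/(M^2\lambda n)\rceil\asymp\sqrt n$. Since $|\omega|^2/(2\lambda n)\sim\tau\sqrt n$, the $n$th term of (2) gives
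$$-\ln f_X(\omega)\le\left[2+\frac{(M+2)^2+2C_d}{M^2}+o(1)\right]\tau\sqrt n.$$
Now $3\tau\sqrt n\sim\gamma|\omega|^{2/3}$, and $M$ is arbitrary. This proves statement 1 for large $|\omega|$. On a compact set, use Lemma 1 with $k=1$ and one large $n$ for which $a_n\ne0$. Only (7) was used, so the argument applies to $W$.

Statements 2 and 3 are proved in Appendix B. ∎

**Remark 1 (Origin of the exponent).** The following heuristic, in the spirit of [8], is not used in the proofs. When $\mu+\sigma Z$ crosses zero and $Z$ has a large slope $v$, the path of $X$ has branch points at distance about $\tau/v$ from the real axis. Such a crossing has probability about $e^{-v^2/2\lambda}$ and contributes about $e^{-2\tau|\omega|/v}$ to the spectrum. The maximum of the product over $v$ is exactly $\varphi_\gamma(\omega)$.

## IV. Limits of Prediction

### A. The Threshold for the Gain

**Lemma 2 (Spectral comparison).** Let $\varphi$ be regular and let $\varphi_*\lesssim\varphi$. Then $V(\varphi;S)>0$ for every sampling set, and every infill sequence satisfies
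$$\limsup_{k\to\infty}\frac{V(\varphi_*;S^{(k)})}{V(\varphi;S^{(k)})}\le\limsup_{|\omega|\to\infty}\frac{\varphi_*(\omega)}{\varphi(\omega)}.$$

*Proof.* See Appendix C. ∎

**Theorem 2 (Threshold).**

1. If $f$ is subcritical, then $\sup_S\Gamma(S)<\infty$. Along every infill sequence, $V_{\rm lin}\sim V_{\rm med}\sim V_{\rm opt}$, so $\Gamma\to1$.
2. If $f$ is supercritical, then $V_{\rm med}/V_{\rm lin}\to0$ along every infill sequence, so $\Gamma\to\infty$.

*Proof.* In the subcritical case, Theorem 1 gives $V_{\rm lin}\lesssim\varepsilon$. Since $a_1=\mathbb E[G'(Z)]>0$, (3) shows that $\Gamma$ is bounded. Along an infill sequence $\varepsilon\to0$, and Lemma 2 with $\varphi=f$ gives $\limsup V_{\rm lin}/\varepsilon\le A$. The claim follows from $V_{\rm lin}\ge V_{\rm opt}$ and (3).

In the supercritical case, choose $\gamma<c<b$. Lemma 2 gives $\varepsilon(S^{(k)})=o(V(\varphi_c;S^{(k)}))$, and Theorem 1 gives $V(\varphi_c;S)\lesssim V_{\rm lin}(S)$. Finally, $V_{\rm med}\lesssim\varepsilon$ by (3). ∎

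### B. Exact Exponents for Linear Forecasts

**Theorem 3 (Error floor).** Let $d=1$ and $\lambda<\infty$. Then $V_{\rm lin}(P_T)>0$ for every $T>0$, and
$$\liminf_{T\to0}T^2\ln V_{\rm lin}(P_T)\ge-\frac4{\lambda\kappa^2\sigma^2},\tag{8}$$
$$\liminf_{h\to0}h^{2/3}\ln V_{\rm lin}(S_h)\ge-\frac95\left(\frac{\pi^2}{2\lambda\kappa^2\sigma^2}\right)^{1/3}.\tag{9}$$
If $f\lesssim\varphi_\gamma$, both limits exist and equality holds. The same statements, with the same constants, hold for linear prediction of $W(0)$ from observations of $W$.

*Proof.* Let $p_c$ be the one-sided stable density with Laplace transform $\exp(-cz^{2/3})$. This transform is outer. Its squared modulus at $z=i\omega$ is $\varphi_c(\omega)$, because $\cos(\pi/3)=1/2$. The density $p_c$ is positive on $(0,\infty)$, and its small-time behavior [14, Sec. 2.5] is
$$\ln p_c(t)\sim-\frac{4c^3}{27t^2}\qquad(t\downarrow0).\tag{10}$$
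Equations (5) and (6) now give
$$\ln V(\varphi_c;P_T)\sim-\frac{8c^3}{27T^2},\qquad \ln V(\varphi_c;S_h)\sim-\frac{3c}5\Big(\frac\pi h\Big)^{2/3}.$$
By Theorem 1, $V_{\rm lin}(S)\gtrsim V(\varphi_c;S)$ for every $c>\gamma$. Let $c\downarrow\gamma$ and substitute (1) to obtain (8) and (9). If $f\lesssim\varphi_\gamma$, then also $V_{\rm lin}(S)\lesssim V(\varphi_\gamma;S)$, which gives equality. The proof for $W$ is identical. ∎

**Remark 2 (Infinite gain).** If $f\lesssim e^{-b|\omega|}$ for some $b>0$, Krein's alternative gives $\varepsilon(P_T)=0$. The median predictor is then exact at every horizon, while the best linear predictor is exact at none.

### C. Warping with an Inexact Parameter

Theorem 3 measures the error for $W$ on the warped scale. The next result concerns the forecast after it is transformed back.

**Theorem 4 (Inexact warping).** Let $d=1$ and $\lambda<\infty$, and let $f$ have a bounded continuous derivative. Let $\kappa'\in[0,2]$ be inexact. Suppose that $\hat W$ lies in the closed linear span of $1$ and $\{W(s):s\in S\}$, and that $\mathbb E\hat W=\mathbb EW(0)$. Then $\hat X=\exp_{\kappa'}(\hat W)$ satisfies
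$$\mathbb E\big(\hat X-X(0)\big)^2\ge\begin{cases}\exp(-C/T^2),&S=P_T,\ 0<T\le1,\\ \exp(-C/h^{2/3}),&S=S_h,\ 0<h\le1.\end{cases}$$
The constant $C$ depends on the model and on $\kappa'$, but not on $\hat W$.

*Proof.* See Appendix D. ∎

The theorem covers simple kriging of $W$ with the correct mean, and ordinary kriging of $W$, under any fixed working covariance. Thus no choice of kernel compensates for an inexact $\kappa'$.

### D. A Criterion for All Transformations

**Theorem 5 (Exact linear forecasts).** Let $d=1$ and $f\lesssim e^{-b|\omega|}$ for some $b>0$. Let $G(Z)$ be nonconstant and square integrable, and put $r_n=\sum_{j\ge n}a_j^2/\sqrt j$. The best linear forecast of $G(Z(0))$ from the values of $G(Z)$ on $P_T$ is exact if and only if
$$\sum_{n\ge1}\frac{\sqrt{\ln^+(1/r_n)}}{n^{3/2}}=\infty,\tag{11}$$
where $\ln^+(1/0)=\infty$. In particular, the answer depends on neither $f$ nor $T>0$.

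*Proof.* See Appendix E. ∎

For the lognormal process, $a_n^2=e^{2\mu+\sigma^2}\sigma^{2n}/n!$, so linear forecasts are exact. For every $\kappa>0$, the terms of (11) have order $n^{-5/4}$, so they are not. If $a_n^2=\exp(-n/\ln^\alpha n)$ for $n\ge2$, with $\alpha>0$, linear forecasts are exact precisely when $\alpha\le2$.

## V. Applications

### A. Stretched-Exponential Spectra

**Corollary 1.** Let $f\propto e^{-b|\omega|^\beta}$ on $\mathbb R^d$, with $b,\beta>0$. Along every infill sequence, $\Gamma\to1$ if
$$\beta<\frac23,\qquad\text{or}\qquad\beta=\frac23\ \text{ and }\ \kappa\sigma\le\frac6{\sqrt{(3d+2)(3d+4)}}.$$
In all other cases, $\Gamma\to\infty$.

*Proof.* For $\beta\ne2/3$, apply Theorem 2 directly. For $\beta=2/3$, the variable $b|\omega|^{2/3}$ has a gamma law with shape $3d/2$ under $f$. Its third moment gives $\lambda b^3=\frac38(3d+2)(3d+4)$. The stated inequality is therefore equivalent to $b\le\gamma$. ∎

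For the lognormal process, by contrast, $\Gamma\to1$ for every $\beta<1$ (see the end of Appendix B). The threshold is thus discontinuous at $\kappa=0$.

### B. The Squared-Exponential Kernel

For the correlation function $e^{-\lambda t^2/2}$, equations (3) and (5) and Theorems 3 and 4 give the following errors as $h,T\to0$.

| Predictor | Grid $S_h$ | Entire past $P_T$ |
|---|---|---|
| Median, exact $\kappa$ | $\ln V\sim-\pi^2/(6\lambda h^2)$ | $V=0$ |
| Inexact $\kappa'$, as in Theorem 4 | $\ln V\ge-Ch^{-2/3}$ | $\ln V\ge-CT^{-2}$ |
| Best linear | $\ln V\sim-\frac35\gamma(\pi/h)^{2/3}$ | $\ln V\sim-4/(\lambda\kappa^2\sigma^2T^2)$ |

### C. The Kernels Used in [1]

Without a nugget term, the exponential, Matérn and damped harmonic oscillator kernels have regular spectral densities of algebraic type. For these kernels, no predictor asymptotically improves on kriging under infill sampling, in agreement with [5].

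## VI. Conclusion

The branch points of the κ-exponential create a spectral tail whose logarithm is asymptotically at least $-\gamma|\omega|^{2/3}$, however smooth the latent process is. If a regular latent spectrum dominates $\varphi_\gamma$, warping brings no asymptotic gain. In the supercritical regime the gain is unbounded, but an inexact $\kappa$ brings the same spectral tail back. These results are asymptotic, and their implicit constants depend on $\mu$. Three questions remain open here.

*a) Polynomial predictors.* Does the error floor persist for polynomial predictors of any fixed degree?

*b) Inexact warping.* What is the best constant in Theorem 4, and can the unbiasedness assumption be removed?

*c) Noise.* How quickly must measurement noise vanish for the threshold of Theorem 2 to remain visible?

## Appendix A. Proof of the Hermite Asymptotics

Put $m=\kappa\mu$ and $g_q(w)=\exp(q\operatorname{arsinh}w)$. Both processes have the form $g(m+Z/\tau)$:

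- for $X$, take $g=g_q$ with $q=1/\kappa$;
- for $W$, take $g=(g_q-g_{-q})/(2\kappa')$ with $q=\kappa'/\kappa$, interpreted as $\kappa^{-1}\operatorname{arsinh}$ when $\kappa'=0$.

For $|\operatorname{Re}q|<1$ and $\theta>0$, the Bessel integrals [15, Eq. 10.32.7] give
$$\int_{\mathbb R}e^{qu-i\theta\sinh u}\,du=2e^{-i\pi q/2}K_q(\theta).$$
Substitute $w=\sinh u$ and integrate by parts $n-1$ times. This yields
$$\int_{\mathbb R}g^{(n)}(w)e^{-i\theta w}dw=B\,(i\theta)^{n-1}K_q(\theta),\tag{12}$$
where $B=2qe^{-i\pi q/2}$ for $X$ and $B=(2/\kappa)\cos(\pi q/2)$ for $W$. Since $g_q^{(n)}(w)=O(|w|^{|\operatorname{Re}q|-n})$ locally uniformly in $q$, analytic continuation extends (12) to all $q$ with $|\operatorname{Re}q|<n-1$. In both cases $B\ne0$.

Gaussian integration by parts gives $a_n\sqrt{n!}=\tau^{-n}\,\mathbb E\,g^{(n)}(m+Z/\tau)$. Inverting (12) and setting $\theta=\tau x$, we obtain for large $n$
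$$a_n\sqrt{n!}=\frac1\pi\operatorname{Re}\left[B\,i^{n-1}\int_0^\infty x^{n-1}K_q(\tau x)\,e^{im\tau x-x^2/2}dx\right].$$

We have $K_q(x)\lesssim x^{-|q|-1}$ on $(0,\infty)$. Hence the range $x\le\sqrt n/2$ contributes $O(n^{n/2}e^{-n/2}e^{-cn})$ for some $c>0$. In the remaining range, put $x=\sqrt n+y$. The ratio $x^ne^{-x^2/2}/(n^{n/2}e^{-n/2})$ is at most $e^{-y^2/2}$ and tends to $e^{-y^2}$. Also $K_q(x)\sim\sqrt{\pi/2x}\,e^{-x}$ at infinity.

With $z=\tau(1-im)$, dominated convergence shows that the integral is asymptotic to
$$\frac{\pi}{\sqrt{2\tau}}\,e^{z^2/4}\,n^{n/2-3/4}e^{-n/2}e^{-z\sqrt n}.$$
By Stirling's formula, for a constant $B'\ne0$,
$$a_n=n^{-1}e^{-\tau\sqrt n}\left[\operatorname{Re}\big(B'i^ne^{im\tau\sqrt n}\big)+o(1)\right].$$
Consecutive phases differ by $\pi/2+o(1)$, which proves (7). ∎

## Appendix B. Proof of the Spectral Upper Bounds

*a) A summable bound.* Let $\psi=b|\omega|^\beta$, with either $\beta<2/3$, or $\beta=2/3$ and $b\le\gamma$. Suppose that $f\lesssim e^{-\psi}$. For $u\ge0$, define
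$$N_\infty(u)=\sup ue^{\psi},\qquad N_1(u)=\int ue^{\beta\psi}.$$
We claim that
$$\sum_na_n^2N_\infty(f^{*n})<\infty.\tag{13}$$
The choice $\psi=\gamma|\omega|^{2/3}$ then gives statement 2 of Theorem 1, for both $X$ and $W$.

By concavity, $\psi$ is subadditive, and
$$\psi(x+y)\le\psi(x)+\beta\psi(y)\quad\text{if }|x|\ge|y|.\tag{14}$$
Thus $N_1$ is submultiplicative under convolution, and
$$N_\infty(u*v)\le N_\infty(u)N_1(v)+N_1(u)N_\infty(v),\qquad N_\infty(u^{*k})\le kN_\infty(u)N_1(u)^{k-1}.\tag{15}$$
In particular, every term of (13) is finite.

For large $n$, write $f=f_-+f_+$, where $f_-$ is the restriction of $f$ to $|\omega|\le n^{1/4}$. Then $N_\infty(f_+)\lesssim1$ and $N_1(f_+)\le1/n$.

Fix $c>0$ and choose $\theta>0$ with $\theta^4=8c^3/(27\lambda n)$. On the support of $f_-$, the product $\theta|\omega|$ is bounded. Evenness and the finite fourth moment of $f$ give, for each unit vector $v$,
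$$\int f_-(\omega)e^{\theta v\cdot\omega}d\omega\le1+\tfrac12\lambda\theta^2+C\theta^4.$$
Bound one tilted factor of the convolution by its supremum and integrate the others. Since $n\theta^4$ is constant,
$$f_-^{*j}(\omega)\lesssim\exp\left(-\theta|\omega|+\tfrac12n\lambda\theta^2\right),\qquad1\le j\le n.$$
The elementary inequality $cx^{2/3}\le\theta x+4c^3/(27\theta^2)$ and (1) turn this into
$$f_-^{*j}(\omega)\lesssim\varphi_c(\omega)\exp\left[2\tau(c/\gamma)^{3/2}\sqrt n\right].$$

Now $\psi\le\gamma|\omega|^{2/3}+C$ and $\beta\le2/3$. Taking $c=\gamma$ and then $c=3\gamma/4$, we obtain
$$N_\infty(f_-^{*j})\lesssim e^{2\tau\sqrt n},\qquad N_1(f_-^{*j})\lesssim e^{3\tau\sqrt n/2}.$$
Expand $f^{*n}=\sum_k\binom nk f_-^{*(n-k)}*f_+^{*k}$. By (15) and $\binom nk\le n^k/k!$,
$$N_\infty(f^{*n})\lesssim\sum_{k\ge0}\frac{e^{2\tau\sqrt n}+kn\,e^{3\tau\sqrt n/2}}{k!}\lesssim e^{2\tau\sqrt n}.$$
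By (7), the terms of (13) are $O(n^{-2})$. This proves the claim, including the critical case $b=\gamma$.

*b) The subcritical limit.* For subcritical $f$ we have
$$\sum_na_n^2\sup(f^{*n}/f)<\infty.\tag{16}$$
For the stretched type, this is (13). For the algebraic type, one of any $n$ vectors with sum $\omega$ has length at least $|\omega|/n$. Hence
$$f^{*n}(\omega)\le n\sup_{|\eta|\ge|\omega|/n}f(\eta)\lesssim n^{1+2p}f(\omega),$$
and (7) applies.

Next, $f^{*n}/f\to n$ by induction on $n$. Indeed,
$$\frac{f^{*(n+1)}(\omega)}{f(\omega)}=\int_{|\eta|<|\omega-\eta|}\frac{f^{*n}(\omega-\eta)f(\eta)+f(\omega-\eta)f^{*n}(\eta)}{f(\omega)}\,d\eta.$$
The integrand tends to $nf(\eta)+f^{*n}(\eta)$. It is dominated by a multiple of $e^{-(1-\beta)\psi(\eta)}$ in the stretched case, by (14), and by a multiple of $e^{-\psi(\eta)}$ in the algebraic case. This completes the induction. Statement 3 follows from (2), (16) and dominated convergence.

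For $\kappa=0$, the coefficients $a_n^2$ decay factorially. Then (15) alone gives (16) for every $\beta<1$, and the proof of Theorem 2, part 1, applies. Equation (3) remains valid because exponential functions have all Gaussian moments. ∎

## Appendix C. Proof of the Spectral Comparison

Write $\varphi\asymp e^{-\psi}$. We use compactly supported Gevrey functions $\chi$ satisfying $|\hat\chi|\lesssim\exp(-|\omega|^{\beta'})$, where $\beta<\beta'<1$ and $\beta=0$ for the algebraic type. Call these functions *cutoffs*. They exist with arbitrarily small support [16, Sec. 1.3], so (4) gives $V(\varphi;S)>0$.

Let $L=\limsup\varphi_*/\varphi$ and fix $\delta>0$. Choose a regular $\tilde\varphi\ge\varphi_*$ that equals $(L+\delta)\varphi$ outside a compact set. Let $u_k$ attain (4) for $\tilde\varphi$ and $S^{(k)}$. Pass to a subsequence that realizes the upper limit in the lemma and along which $u_k$ converges weakly to some $u$.

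By the Cauchy–Schwarz inequality, the $u_k$ are uniformly bounded and equicontinuous, and they converge pointwise. Hence $u$ vanishes on the half-ball. The functions $v_k=u_k-u$ tend weakly to zero, and $\limsup\|v_k\|_{\tilde\varphi}\le1$.

*a) The weakly vanishing part.* Put $w=\tilde\varphi^{-1/2}$. For a cutoff $\chi$,
$$w\,\widehat{\chi v}=\hat\chi*(w\hat v)+\mathcal K(w\hat v),$$
where $\mathcal K$ has kernel $\hat\chi(\omega-\eta)[w(\omega)/w(\eta)-1]$. Convolution with $\hat\chi$ has norm $\sup|\chi|$ on $L^2$.

The operator $\mathcal K$ is compact. To see this, note that $w(\eta+\xi)/w(\eta)\lesssim e^{\psi(\xi)/2}$. The part of the kernel with $|\eta|\le R$ is therefore Hilbert–Schmidt. By Young's inequality, the remainder has norm at most
$$\int|\hat\chi(\xi)|\sup_{|\eta|>R}\left|\frac{w(\eta+\xi)}{w(\eta)}-1\right|d\xi,$$
which tends to zero as $R\to\infty$ by dominated convergence.

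It follows that $\limsup\|\chi v_k\|_{\tilde\varphi}\le\sup|\chi|$. Moreover, $\chi v_k\to0$ in $L^2$, so bounded frequencies contribute nothing in the limit. Thus
$$\limsup_k\|\chi v_k\|_\varphi\le\sqrt{L+\delta}\,\sup|\chi|.\tag{17}$$

*b) The weak limit.* We construct a cutoff with
$$\chi(0)=1,\qquad\sup|\chi|\le1+\delta,\qquad\|\chi u\|_\varphi\le\delta.\tag{18}$$
Choose a cutoff $0\le\chi_0\le1$ supported in $|s|<r$, with $\chi_0(0)=1$. Then $U=\chi_0u$ has compact support in $s_1\ge0$, and $\|U\|_\varphi<\infty$ by the operator decomposition in part a). Put $U_j=e^{-js_1}U$.

Let $\Pi_j$ denote Poisson averaging at height $j$ in the variable $\omega_1$. The function $\hat U$ is bounded and analytic for $\operatorname{Im}\omega_1<0$, so $\ln|\hat U_j|\le\Pi_j\ln|\hat U|$.

We also have $\psi\le\Pi_j\psi$. For the algebraic type, this follows from $\Pi_j\ln(\omega_1^2+a^2)=\ln(\omega_1^2+(a+j)^2)$ for $a>0$. The stretched type reduces to the same identity, since $|\omega|^\beta$ is a positive multiple of $\int_0^\infty\ln(1+|\omega|^2/t)\,t^{\beta/2-1}dt$.

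Jensen's inequality now gives
$$|\hat U_j|e^{\psi/2}\le\Pi_j\big(|\hat U|e^{\psi/2}\big).$$
The right side tends to zero in $L^2$ as $j\to\infty$, by Plancherel's theorem. Fix $j$ with $\|U_j\|_\varphi\le\delta$. Choose a Gevrey function $0\le\chi_1\le1$ that equals one on $[0,\infty)$ and vanishes to the left of $-\ln(1+\delta)/j$. Then $\chi(s)=\chi_0(s)\chi_1(s_1)e^{-js_1}$ satisfies (18).

*c) Completion.* The function $\chi u_k$ vanishes on $S^{(k)}$ and equals $u_k(0)$ at the origin. By (4),
$$V(\varphi_*;S^{(k)})\le|u_k(0)|^2\le V(\varphi;S^{(k)})\,\|\chi u_k\|_\varphi^2.$$
By (17) and (18), $\limsup\|\chi u_k\|_\varphi\le(1+\delta)\sqrt{L+\delta}+\delta$. Let $\delta\to0$. ∎

## Appendix D. Proof of the Bound for Inexact Warping

The back-transformation compresses large negative errors, so a mean square bound for $\hat W$ is not enough. We bound its mean absolute error instead.

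*a) A bounded test variable.* Let $I_j=[j-1,j+1]$, and suppose that
$$\mathcal N(u)\triangleq\sum_{j\in\mathbb Z}e^{5\gamma|j|^{2/3}}\|\hat u\|_{C^1(I_j)}<\infty.$$
We construct a centered, complex random variable $\zeta$ such that
$$|\zeta|\lesssim\mathcal N(u),\qquad\mathbb E[\zeta W(t)]=u(t)\quad\text{for all }t.\tag{19}$$

Write $W=G(Z)$ and put $G_j(z)=G(z)\mathbf 1\{|z|\le R+|j|\}$, with Hermite coefficients $a_{n,j}$. The cross-spectral density of $G_j(Z)$ and $W$ is $f_j=\sum_{n\ge1}a_na_{n,j}f^{*n}$.

Convolution with $f$ does not increase the supremum of a function or of its derivative. The Cauchy–Schwarz inequality and the polynomial growth of $G$ therefore give
$$|f_j'|\lesssim1,\qquad|f_j-f_W|\lesssim e^{-(R+|j|)^2/8},$$
uniformly in $R$ and $j$. Since $f_W\gtrsim\varphi_{2\gamma}$, we can fix $R$ so that $f_j\gtrsim e^{-2\gamma|j|^{2/3}}$ on $I_j$ for all $j$.

Take a smooth partition of unity $\chi_j(\omega)=\chi(\omega-j)$ subordinate to the $I_j$, and define $\hat k_j=\chi_j\hat u/(2\pi f_j)$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
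$$\|k_j\|_{L^1}\lesssim\|\hat k_j\|_{L^2}+\|\hat k_j'\|_{L^2}\lesssim e^{4\gamma|j|^{2/3}}\|\hat u\|_{C^1(I_j)}.$$
Set
$$\zeta=\sum_j\int k_j(s)\left[G_j(Z(s))-\mathbb EG_j(Z(s))\right]ds.$$
Since $\sup|G_j|$ grows polynomially in $|j|$, the series converges uniformly and $|\zeta|\lesssim\mathcal N(u)$. Its $j$th term contributes $\int e^{i\omega t}\chi_j\hat u\,d\omega$ to $\mathbb E[\zeta W(t)]$. This proves (19).

*b) The absolute error.* If $u$ vanishes on $S$, then $\mathbb E[\zeta\hat W]=0$. Hence
$$\mathbb E|\hat W-W(0)|\gtrsim|u(0)|/\mathcal N(u).\tag{20}$$

For $S=P_T$, take $u(t)=e^{-(t+T)}p_{12\gamma}(t+T)$. Then $2\pi\hat u(\omega)=e^{i\omega T}\exp[-12\gamma(1+i\omega)^{2/3}]$. Both $\hat u$ and its derivative are $O(\varphi_{6\gamma})$, so $\mathcal N(u)\lesssim1$. By (10), $u(0)\ge e^{-C/T^2}$.

For $S=S_h$, take $u(t)=v(t/h)\sin(\pi t/h)/(\pi t/h)$, where $\hat v$ is smooth and compactly supported and $v(0)=1$. Then $u(0)=1$. The function $\hat u$ is bounded in $C^1$ and supported in $|\omega|\lesssim1/h$, so $\mathcal N(u)\le\exp(Ch^{-2/3})$.

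*c) The original scale.* Write $X=X(0)$, and put $D=(\hat X-X)_+$ and $M=X+X^{-1}+X^{-\kappa'-1}$. Note that $\mathbb EM^2<\infty$. Because $0\le\kappa'\le2$, the derivative $(x^{\kappa'-1}+x^{-\kappa'-1})/2$ of $\ln_{\kappa'}$ is at most $M+D$ on $[X,X+D]$.

Let $V=\mathbb E(\hat X-X)^2$. Unbiasedness gives
$$\mathbb E|\hat W-W(0)|=2\,\mathbb E(\hat W-W(0))_+\le2\,\mathbb E[D(M+D)]\lesssim\sqrt V+V.$$
Combine this with (20) and enlarge $C$. ∎

## Appendix E. Proof of the Criterion

Write $F$ for the spectral density (2). Multiplying $G$ by a nonzero constant affects neither side of the equivalence, so assume $r_1\le1/e$. Put
$$t_n=\min\{n,\ln(1/r_n)\},\qquad\omega_n=\sqrt{nt_n}.$$
The sequence $t_n$ is nondecreasing and lies in $[1,n]$. Therefore
$$\sum_{j\ge n}j^{-3/2}\sqrt{t_j}\ge2\sqrt{t_n/n}.$$
If $\sum n^{-3/2}\sqrt{t_n}$ converges, it follows that $t_n=o(n)$, and hence $t_n=\ln(1/r_n)$ for large $n$. So this series converges exactly when the series in (11) does.

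On $J_n=[\omega_{n-1},\omega_n]$, with $n\ge2$, we have $\omega\le n$ and $t_{n-1}/2\le\omega^2/n\le t_n$. Tonelli's theorem gives
$$\sum_{n\ge2}\int_{J_n}\frac{\omega^2}n\,\frac{d\omega}{\omega^2}=\sum_{n\ge2}\frac{\omega_n-\omega_{n-1}}n=\sum_{n\ge2}\frac{\omega_n-\omega_1}{n(n+1)}.\tag{21}$$
This sum also converges exactly when the series in (11) does. It remains to compare $-\ln F(\omega)$ with $\omega^2/n$ on $J_n$.

*a) The divergent case.* For $j<n$ and $0\le\theta\le b/2$, exponential tilting gives $f^{*j}(\omega)\lesssim e^{-\theta\omega+Cn\theta^2}$. Choosing $\theta$ to be a small fixed multiple of $\omega/n$ yields $f^{*j}(\omega)\lesssim e^{-c\omega^2/n}$ for some $c\in(0,1)$.

For $j\ge n$, the local central limit theorem gives $\sup f^{*j}\lesssim j^{-1/2}$. These terms contribute at most $Cr_n\le Ce^{-t_n}\le Ce^{-\omega^2/n}$.

Thus $-\ln F(\omega)\ge c\,\omega^2/n-C$ on $J_n$. If (21) diverges, Krein's integral is $-\infty$ and the linear forecast is exact.

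*b) The convergent case.* Let $n$ be large and $\omega\in J_n$. Put $k=\lceil\omega^2/(\lambda(n-1))\rceil$, which is $o(n)$. Lemma 1 with $M=1$ gives $f^{*j}(\omega)\gtrsim j^{-1/2}e^{-Ck}$ for all $j\ge n-1$. Summing over $j$,
$$F(\omega)\gtrsim r_{n-1}e^{-Ck}=e^{-t_{n-1}-Ck}\ge e^{-C'\omega^2/n}.$$
Infinitely many $a_j$ are nonzero, so Lemma 1 with $k=1$ also bounds $F$ away from zero on compact sets. Since $F$ is even and bounded, the convergence of (21) makes Krein's integral finite. By (6), the linear forecast has positive error at every horizon. ∎
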